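# On the Complexity of Preference-Based Bandits without Self-Duels

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bradley–Terry bandits, preferences are known to give the same leading-order regret bounds as numerical rewards. The reason is that the optimal action compares the best arm with itself, where the link function is steepest. We ask what happens when the two displayed arms must be different. Let $\kappa_t$ be the inverse slope of the link at the gap between the two best arms of round $t$, and let $D$ be the product of the eluder dimension and the log-size of the reward class. We show that the optimal regret is
$$
\min_{J\subseteq[T]}\Bigl\{\sqrt{D\textstyle\sum_{t\notin J}\kappa_t}+D^{1/3}|J|^{2/3}\Bigr\},
$$
up to factors polynomial in $\log T$ and in the reward range. One algorithm, **BAPO**, attains this bound for general classes and changing arm sets, without knowing the $\kappa_t$ or the eluder dimension. The lower bound holds for every sequence of gaps. Preferences are therefore strictly harder than rewards in this setting, every regret exponent between $1/2$ and $2/3$ occurs, and optimism can suffer linear regret for exponentially long.

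## 1 Introduction

A preference-based learner displays two arms and observes which one is preferred. Ben Yahmed, Abeille and Calauzènes (2026) analyze this problem for general reward classes. The leading term of their regret bound involves only the slope $\dot\sigma^\star$ of the sigmoid at the optimal pair. That pair is $(x^\star,x^\star)$, so $\dot\sigma^\star=1/4$, and they conclude that preferences are as efficient as rewards. But a recommender with two slots does not fill both with the same item. Does the conclusion survive when self-duels are forbidden?

Three arms show what changes. Suppose one arm leads by a large margin $g$ and the other two differ by $\epsilon$. The learner must find the better runner-up. Comparing each with the leader takes about $e^g/\epsilon^2$ rounds, at regret about $\epsilon$ per round. Comparing them with each other takes only $1/\epsilon^2$ rounds, but each costs about $g$ because the leader is absent. We determine the optimal trade-off between these two sources of information for general classes and for margins that vary from round to round.

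## 2 Setting

**Notation.** Let $[T]=\{1,\dots,T\}$ with $T\ge2$, and let $\sigma(u)=(1+e^{-u})^{-1}$. We write $\mathrm{kl}$ for the Bernoulli relative entropy and $C$ for universal constants that may change between lines.

**Problem formulation.** The learner knows $T$ and a class $\mathcal F$ of functions on a set $\mathcal X$. At round $t$ it receives a finite set $\mathcal X_t\subseteq\mathcal X$ with at least two elements. It then plays a pair $z_t=(x_t,x_t')\in\mathcal X_t^2$ with $x_t\ne x_t'$. The sets are arbitrary but fixed in advance.

**Assumption 1 (Realizability).** The mean reward $f^\star$ belongs to $\mathcal F$.

**Assumption 2 (Bounded class).** $|\mathcal F|=N<\infty$, and all functions in $\mathcal F$ take values in $[-S,S]$ for a known $S\ge1$.

Infinite classes are handled by covering in Appendix D.

**Observation model.** For $z=(x,x')$, put $\Delta_f(z)=f(x)-f(x')$ and $p_f(z)=\sigma(\Delta_f(z))$. The learner observes $y_t\sim\mathrm{Bernoulli}(p_\star(z_t))$, where $p_\star=p_{f^\star}$. The error of a model and the true slope at a pair are
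$$
\xi_f(z)=\Delta_f(z)-\Delta_{f^\star}(z),\qquad \mu(z)=\dot\sigma(\Delta_{f^\star}(z)).
$$

**Performance measure.** Let $\mathrm{top}_t(f)$ be the set of the two best arms of $\mathcal X_t$ under $f$, with ties broken in a fixed order. Define
$$
\rho_t=\frac12\Bigl(\sum_{x\in\mathrm{top}_t(f^\star)}f^\star(x)-f^\star(x_t)-f^\star(x_t')\Bigr)\in[0,2S],
\qquad R_T=\mathbb E\sum_{t=1}^T\rho_t .
$$
The *margin* $g_t\ge0$ is the reward gap between the two arms of $\mathrm{top}_t(f^\star)$, and
$$
\kappa_t=1/\dot\sigma(g_t)\in[e^{g_t},4e^{g_t}].
$$
The usual average regret equals $R_T+\frac12\sum_tg_t$. So the objective is unchanged, and $R_T$ is the part of it that the learner controls.

## 3 Related Work and Contributions

**Dueling bandits.** Utility-based dueling bandits normally permit self-duels (Ailon et al., 2014; Saha, 2021). Write $\kappa\le4e^{2S}$ for the largest inverse slope over all pairs. For a class of locally sensitive eluder dimension $d$, the GINOP algorithm of Ben Yahmed et al. (2026) has regret $\widetilde O(\sqrt{Td\log N}+\kappa d^2\log N)$. Zhang et al. (2026) treat the contextual case and also keep an additive term exponential in $S$. Both analyses use the fact that a low-regret pair is nearly tied, which fails here. Chen et al. (2025) avoid exponential dependence on $S$ in the sample complexity of finding one good policy.

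The closest formulation to ours is the top-$k$ regret of Saha and Gopalan (2019) for finitely many unstructured arms. It is measured in the Plackett–Luce weights $e^f$. Relative to the leader's weight, this discounts a wrong runner-up by $e^{-g}$, which hides the effect studied here.

**Paying for information.** The exponent $2/3$ is familiar from partial monitoring (Bartók et al., 2014) and paid observations (Seldin et al., 2014). Here a paid source coexists with a weak free source, whose quality is unknown and changes with time. We balance them by a rent-or-buy rule (Karlin et al., 1988).

**Eluder dimension.** We use the counting argument of Russo and Van Roy (2013). It cannot be applied directly to the probabilities $p_f$, since composition with the sigmoid can make the eluder dimension exponentially large (Bakhtiari et al., 2026). We get around this by combining three older ideas:

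- Among many bounded values, some are nearly tied, as exploited by Kane et al. (2017).
- A prediction can be checked on a short *specifying set* of queries (Hegedűs, 1995).
- Randomized exploration can be charged to an online forecaster's error (Foster et al., 2021).

**Main contributions.**

1. **An adaptive upper bound (Theorem 1).** BAPO handles general classes and arbitrary margins. Its bound does not contain the global constant $\kappa$, even in a lower-order term.
2. **A lower bound for every margin sequence (Theorem 2).** It matches Theorem 1 up to factors polynomial in $S$ and $\log T$.
3. **Failure of optimism (Proposition 1).** GINOP restricted to distinct pairs can have linear regret up to horizons exponential in the margin.
4. **Explicit rates (Section 6).** We obtain a separation from reward feedback for linear utilities, and a continuum of exponents for margins with exponential tails.

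## 4 Learning Process

Let $\mathcal L_t(f)$ be the negative log-likelihood of $y_1,\dots,y_{t-1}$ under $f$, and let $\beta=\log(2NT)$. We use a confidence set and the Bayes forecaster:
$$
\mathcal F_t=\Bigl\{f:\mathcal L_t(f)\le\min_{f'\in\mathcal F}\mathcal L_t(f')+\beta\Bigr\},\qquad
\bar p_t(z)=\frac{\sum_fe^{-\mathcal L_t(f)}p_f(z)}{\sum_fe^{-\mathcal L_t(f)}} .
$$

**Lemma 1.** *For any policy, there is an event $\mathcal E$ of probability at least $1-1/T$ on which, for all $t$, we have $f^\star\in\mathcal F_t$ and*
$$
\sum_{s<t}\mu(z_s)\min\{1,\xi_f(z_s)^2\}\le41\beta\qquad\text{for all }f\in\mathcal F_t. \tag{1}
$$
*Moreover,*
$$
\mathbb E\sum_{t=1}^T\bigl(\bar p_t(z_t)-p_\star(z_t)\bigr)^2\le\beta/2. \tag{2}
$$

Models in $\mathcal F_t$ may disagree grossly about the order of the arms. A duel chosen to separate two runners-up might then be saturated, that is, have tiny $\mu$. The next procedure selects models that roughly agree on the order. It is a computation and plays no duels.

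**The ladder.** Fix $c=1/200$. For a list $Z$ of pairs, let
$$
\mathcal G(Z)=\Bigl\{f\in\mathcal F:\sum_{z\in Z}\bigl(p_f(z)-\bar p_t(z)\bigr)^2\le c^2\Bigr\}.
$$
Start with $Z$ empty and with one arbitrary arm of $\mathcal X_t$ as an *anchor*. Call $x$ *pinned* if some anchor $a$ satisfies $|p_f(x,a)-\frac12|\le4c$ for all $f\in\mathcal G(Z)$. Each anchor pins itself. While some $x\in\mathcal X_t$ is not pinned:

1. Append $(x,a)$ to $Z$ for every anchor $a$.
2. If $|\bar p_t(x,a)-\frac12|>2c$ for every anchor $a$, make $x$ an anchor.

After its iteration, $x$ is pinned and stays pinned, so the procedure terminates. Let $Z_t$ be the final list and $\mathcal G_t=\mathcal G(Z_t)$.

**Sure and undecided arms.** Put $\mathcal V_t=\mathcal F_t\cap\mathcal G_t$. When this set is nonempty, define
$$
A_t=\bigcap_{f\in\mathcal V_t}\mathrm{top}_t(f),\qquad
U_t=\bigcup_{f\in\mathcal V_t}\mathrm{top}_t(f)\setminus A_t,\qquad
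\omega_t(z)=\max_{f,f'\in\mathcal V_t}\bigl(\Delta_f(z)-\Delta_{f'}(z)\bigr).
$$
The width $\omega_t$ is a pseudometric on arms. If $U_t\ne\emptyset$, then $|U_t|\ge2$ and $|A_t|\le1$. In that case the *widest pair* is a pair of distinct arms of $U_t$ maximizing $\omega_t$, and $w_t$ is its width. This is the analogue for undecided arms of the most informative pair of Saha (2021).

## 5 Algorithm and Main Results

> **BAPO (Budgeted Audits and PlayOffs).** Set $B=0$ and $n_\ell=0$ for all integers $\ell$. At round $t$, run the ladder. Then go through the following steps, stopping as soon as a pair is played.
>
> 1. **Audit.** Draw an index $i\le\min\{|Z_t|,T/\beta\}$ with probability $\pi_i=\frac12\sqrt{\beta/(iT)}$, or no index with the remaining probability. If $i$ is drawn, play the $i$-th pair of $Z_t$.
> 2. If $\mathcal V_t=\emptyset$, play any pair. If $U_t=\emptyset$, play the two arms of $A_t$.
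> 3. **Playoff.** If $w_t>1/T$, let $\ell$ satisfy $2^{-\ell}<w_t\le2^{1-\ell}$. If also $Sn_\ell<B$, play the widest pair and increase $n_\ell$ by one.
> 4. **Regular round.** Add $w_t$ to $B$. If $A_t=\{a\}$, play $(a,x)$ with $x\in U_t$ maximizing $\omega_t(a,x)$. If $A_t=\emptyset$, play the widest pair.

Step 1 is well defined because $\sum_{i\le n}\pi_i\le\sqrt{\beta n/T}$. The account $B$ tracks the cost of regular rounds. A playoff may drop the leader, and it is bought only when spending at its width level lags behind $B$.

**Eluder dimension.**

**Definition 1.** A sequence $z_1,\dots,z_n\in\mathcal X^2$ is a $(\psi,\phi)$*-eluder sequence at scale* $\varepsilon$ if, for every $i$, some $f\in\mathcal F$ satisfies
$$
\sum_{j<i}\psi(f,z_j)\le\varepsilon^2<\phi(f,z_i).
$$
The corresponding dimension is the greatest length of such a sequence over scales $\varepsilon\ge(100T)^{-2}$.

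The choice $\psi=\phi=\xi_f^2$ gives the usual eluder dimension of the difference class, localized at $f^\star$. The choice $\psi=\mathrm{kl}(p_\star,p_f)$ and $\phi=\mu\,\xi_f^2$ gives the locally sensitive dimension of Ben Yahmed et al. Let $d\ge1$ be an upper bound on *either* of the two, and put $D=d\beta$.

**Theoretical guarantees.**

**Theorem 1.** *Under Assumptions 1 and 2, BAPO satisfies*
$$
R_T\le C\log^2T\left[\min_{J\subseteq[T]}\Bigl\{\sqrt{D\textstyle\sum_{t\notin J}\kappa_t}+(SD)^{1/3}|J|^{2/3}\Bigr\}+S^2\sqrt{DT}\right].
$$

Rounds outside $J$ are charged according to their own slope. Rounds in $J$ are charged at the paid rate, however small their slope. The algorithm competes with the best split without estimating any $\kappa_t$.

The standard problem is a special case. Duplicating every arm restores self-duels and makes $\kappa_t=4$. Theorem 1 then gives average regret $\widetilde O(S^2\sqrt{DT})$, which trades the exponential additive terms of Section 3 for a polynomial factor.

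**Theorem 2.** *Let $m\ge1$ and $k\ge2$ be integers, $D_0=m^2k$, $S\ge2$ and $T\ge S^2D_0$. Let $g_1,\dots,g_T\in[0,S-2]$ be arbitrary. There are a class of $k^m$ linear functions on $\mathbb R^{mk+1}$, with parameters of norm at most $S$, and sets $\mathcal X_t$ in the unit ball, such that every function in the class has margins $g_1,\dots,g_T$ and every policy satisfies*
$$
\max_{f^\star\in\mathcal F}R_T\ge\frac1{120}\min_{J\subseteq[T]}\Bigl\{\sqrt{D_0\textstyle\sum_{t\notin J}\kappa_t}+D_0^{1/3}\bigl(\textstyle\sum_{t\in J}\sqrt{1+g_t}\bigr)^{2/3}\Bigr\}.
$$
*If the margins are all equal, the arm set is the same in every round.*

For this class, $d=\widetilde O(mk)$ and $\log N=m\log k$, so $D=\widetilde O(D_0)$. Either $J$ or its complement contains half of the rounds, so the minimum is at least of order $\sqrt{D_0T}$. The two theorems therefore agree up to factors polynomial in $S$ and $\log T$. Since $m$ and $k$ are free, the dependence on $d$ and on $\log N$ is tight separately throughout the range $\log N\lesssim d$.

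**Proposition 1.** *Let $2<g\le S-2$ and $\kappa_\star=1/\dot\sigma(g)$. For all $m,k,T$, there is a class as in Theorem 2, with a fixed arm set and margin $g$, on which GINOP restricted to distinct pairs has worst-case regret at least $\frac1{16}\min\{T,\sqrt{\kappa_\star D_0T}\}$.*

**Idea of proof.** The ladder either keeps $f^\star$ or exposes a forecasting error near the start of its list. Put $\bar n=(1+100S)(1+100S+26d)$.

**Lemma 2 (Ladder).** *In every round:*

*(a) If $f,f'\in\mathcal G_t$ and $x,x'\in\mathcal X_t$ satisfy $f(x)\ge f(x')$, then $f'(x)\ge f'(x')-\frac12$.*

*(b) If $f^\star\in\mathcal G_t$, then $|Z_t|\le\bar n$. Otherwise, the sum of $(p_\star(z)-\bar p_t(z))^2$ over the pairs of $Z_t$ with index at most $\bar n$ exceeds $c^2$.*

By (2) and part (b), the audits ensure that $f^\star$ is rarely lost. When it is kept, part (a) makes all undecided arms nearly tied.

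**Lemma 3 (Round-wise regret).** *Suppose $\mathcal V_t$ and $U_t$ are nonempty. Then $w_t\le2$. If also $f^\star\in\mathcal V_t$, the widest pair has $\mu\in[\frac18,\frac14]$, and a regular round satisfies*
$$
\rho_t\le2w_t,\qquad\omega_t(z_t)\ge w_t/2,\qquad\mu(z_t)\ge1/(e\kappa_t).
$$

Eluder counting now controls the widths in two ways. Regular rounds give $\sum_tw_t^2/\kappa_t=\widetilde O(D)$. Playoffs give $w_t\lesssim\sqrt{SD/B}$ whenever one is declined, apart from a correction for rounds in which $f^\star$ was lost. We use the first bound outside $J$ and the second inside $J$. Complete proofs are in the appendices.

## 6 Instantiation to Familiar Settings

**Linear utility.** Let the arms lie in the unit ball of $\mathbb R^r$, and let $f^\star=\langle\theta^\star,\cdot\rangle$ with $\|\theta^\star\|\le S$.

**Corollary 1.** *Let $r\ge3$, $0\le g\le S-2$, $\kappa_\star=1/\dot\sigma(g)$ and $T\ge S^2r^2$. Over instances with a fixed arm set and margin $g$, the minimax regret is*
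$$
\min\bigl\{r\sqrt{\kappa_\star T},\ (rT)^{2/3}\bigr\},
$$
*up to factors polynomial in $S$ and $\log T$. If $g=S-2$ and $T\ge S^{10}r^2$, it is $\min\{r\sqrt{\kappa_\star T},\,S^{1/3}(rT)^{2/3}\}$ up to powers of $\log T$ alone.*

With numerical rewards, the same constrained problem is a linear bandit over the vectors $(x+x')/2$. Its regret is $r\sqrt T$ up to factors polynomial in $S$ and $\log T$, whatever the margin (Abbasi-Yadkori et al., 2011). Preferences instead give the rate $(rT)^{2/3}$ until $T\approx r^2\kappa_\star^3$, and lose a factor $\sqrt{\kappa_\star}$ afterwards. The case $m=1$, $k=2$ of Theorem 2 shows this separation with three arms.

**Margins with exponential tails.** The gap between the two largest of several independent exponential utilities is itself exponential. This motivates the following condition. The sets may now be random, drawn independently of the learner.

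**Corollary 2.** *Let $\lambda\in(0,1]$ and $T\ge D$. Suppose $\sum_t\mathbb P(g_t\ge s)\le Te^{-\lambda s}$ for all $s\ge0$. Then BAPO satisfies*
$$
R_T\le\mathrm{poly}(S,\log T)\cdot D^{\frac{1+\lambda}{3+\lambda}}\,T^{\frac2{3+\lambda}}.
$$
*If $S\ge2+\log T$ and $T\ge S^2D_0$, some instance of Theorem 2 meets this condition and forces regret $\Omega\bigl(D_0^{\frac{1+\lambda}{3+\lambda}}T^{\frac2{3+\lambda}}\bigr)$.*

The condition for $\lambda>1$ implies the one for $\lambda=1$. Hence, with a reward range logarithmic in $T$, the rate $\widetilde O(\sqrt T)$ can be guaranteed exactly when $\lambda\ge1$.

## Conclusion and Future Work

The equal efficiency of preferences and rewards depends on being able to compare an arm with itself. Without that option, the regret is governed by the gap between the two best arms, and an optimal learner must sometimes leave out an arm it knows to be best.

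Our bounds leave logarithmic factors open, and in general powers of $S$. BAPO enumerates $\mathcal F$ and $\mathcal X_t$, so an oracle-efficient version also remains to be found.

## A Preliminaries

We use the following elementary facts.

- The function $\sigma$ is $\frac14$-Lipschitz, and $\sigma^{-1}$ is $5$-Lipschitz on $[0.3,0.7]$.
- The slope $\dot\sigma(u)$ decreases in $|u|$, and $\log\dot\sigma$ is $1$-Lipschitz.
- By Taylor's theorem, for some $u$ between $a$ and $b$,
$$
\mathrm{kl}(\sigma(a),\sigma(b))=\tfrac12\dot\sigma(u)(a-b)^2. \tag{3}
$$

### A.1 Concentration: proof of Lemma 1

These are standard likelihood arguments. Let
$$
h_f=1-\sqrt{p_fp_\star}-\sqrt{(1-p_f)(1-p_\star)}.
$$
For each $f$, the two processes
$$
\exp\bigl(\mathcal L_t(f^\star)-\mathcal L_t(f)\bigr),\qquad
\exp\Bigl(\sum_{s<t}h_f(z_s)+\tfrac12\bigl(\mathcal L_t(f^\star)-\mathcal L_t(f)\bigr)\Bigr)
$$
are nonnegative supermartingales starting at $1$. For the second, the square root of the one-step likelihood ratio has conditional mean $1-h_f\le e^{-h_f}$.

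By Ville's inequality, all $2N$ processes stay below $e^\beta$ with probability at least $1-1/T$. Call this event $\mathcal E$. On it, $f^\star\in\mathcal F_t$, and every $f\in\mathcal F_t$ has $\sum_{s<t}h_f(z_s)\le\frac32\beta$.

Let $\varphi=\arcsin\sqrt\sigma$, so that $\varphi'=\frac12\sqrt{\dot\sigma}$. Put $\delta=|\varphi(\Delta_f)-\varphi(\Delta_{f^\star})|\le\pi/2$. Then $\delta\ge\frac12\sqrt{\mu/e}\,\min\{1,|\xi_f|\}$, and
$$
h_f=1-\cos\delta\ge\frac{4\delta^2}{\pi^2}\ge\frac{\mu\min\{1,\xi_f^2\}}{27}.
$$
This proves (1).

The forecaster's cumulative log-loss telescopes to
$$
-\log\Bigl(N^{-1}\sum_fe^{-\mathcal L_{T+1}(f)}\Bigr)\le\mathcal L_{T+1}(f^\star)+\log N.
$$
Taking expectations gives $\mathbb E\sum_t\mathrm{kl}(p_\star(z_t),\bar p_t(z_t))\le\log N$. Pinsker's inequality gives (2). ∎

### A.2 Counting large errors

**Lemma 4.** *Let $\mu_0\ge1/(8T)$ and $1/(50T)\le\epsilon\le1$. Suppose that pairs $z_i$ and functions $f_i\in\mathcal F$, for $i\le n$, satisfy*
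$$
\mu(z_i)\in[\mu_0,2\mu_0],\qquad|\xi_{f_i}(z_i)|\ge\epsilon,\qquad\sum_{j<i}\min\{1,\xi_{f_i}(z_j)^2\}\le\Lambda .
$$
*Then $n\le(1+4\Lambda/\epsilon^2)\,d$.*

*Proof.* Process the pairs in order. Put $z_i$ into the first bucket over which the sum of $\min\{1,\xi_{f_i}^2\}$ is at most $\epsilon^2/4$. An empty bucket qualifies. At most $4\Lambda/\epsilon^2$ buckets are skipped, so at most $1+4\Lambda/\epsilon^2$ are ever used.

On the earlier members of the chosen bucket we have $|\xi_{f_i}|\le\frac12$, so the truncation is inactive. Each bucket is therefore a usual eluder sequence at scale $\epsilon/2$.

On the same members, (3) gives $\mathrm{kl}(p_\star,p_{f_i})\le2\mu_0\xi_{f_i}^2$. These terms sum to at most $\mu_0\epsilon^2/2$, while $\mu(z_i)\xi_{f_i}(z_i)^2\ge\mu_0\epsilon^2$. So each bucket is also a locally sensitive eluder sequence at scale $\epsilon\sqrt{\mu_0/2}$. Both scales are at least $(100T)^{-2}$, so each bucket has at most $d$ elements. ∎

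## B BAPO Performance

### B.1 Proof of Lemma 2

**(a)** Let the anchors $a,a'$ pin $x,x'$ respectively. Every function in $\mathcal G_t$ differs by at most $20c$ between an arm and its anchor. Hence $\Delta_f(a,a')\ge-40c$, and $p_f(a,a')\ge\frac12-10c$.

Either $a=a'$, or this pair is listed in one of its two orders. In both cases $|p_f(a,a')-p_{f'}(a,a')|\le2c$. Thus $p_{f'}(a,a')\ge\frac12-12c$, so $\Delta_{f'}(a,a')\ge-60c$. It follows that $\Delta_{f'}(x,x')\ge-100c=-\frac12$.

**(b)** Let $q\ge0$ be the largest number of iterations after which $f^\star$ still belongs to $\mathcal G(Z)$. We bound the two kinds of iteration among these $q$.

*Iterations that add an anchor.* Any two anchors present after $q$ iterations satisfy $|p_\star-\frac12|>c$, so their rewards differ by more than $4c$. There are therefore at most $1+100S$ anchors.

*Iterations that add no anchor.* Each lists a pair $z=(x,a)$ with $|\bar p_t(z)-\frac12|\le2c$. Select one such pair per iteration. It satisfies $|p_\star(z)-\frac12|\le3c$, so $\mu(z)\in[\frac18,\frac14]$.

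Since $x$ was not pinned, some $f$ in the set $\mathcal G(Z)$ at the start of that iteration has $|p_f(z)-\frac12|>4c$. Hence $|p_f(z)-p_\star(z)|>c$ and $|\xi_f(z)|\ge4c$.

On the previously selected pairs, both $p_f$ and $p_\star$ lie within $3c$ of $\frac12$. The triangle inequality gives $\sum(p_f-p_\star)^2\le4c^2$ over those pairs, so $\sum\xi_f^2\le100c^2$. Lemma 4, with $\epsilon=4c$ and $\Lambda=100c^2$, allows at most $26d$ such iterations.

Thus $q\le100S+26d$, and each of the first $q+1$ iterations appends at most $1+100S$ pairs. If the ladder stops after $q$ iterations, then $f^\star\in\mathcal G_t$ and $|Z_t|\le\bar n$. Otherwise iteration $q+1$ excludes $f^\star$, using a list of length at most $\bar n$. ∎

### B.2 Proof of Lemma 3

Fix $f'\in\mathcal V_t$, and let $v$ be its second largest value on $\mathcal X_t$, counted with multiplicity. We claim that
$$
|f'(x)-v|\le\min\{w_t,\tfrac12\}\qquad\text{for all }x\in U_t. \tag{4}
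$$
Choose $f\in\mathcal V_t$ such that $x$ belongs to exactly one of $\mathrm{top}_t(f)$ and $\mathrm{top}_t(f')$. There are arms
$$
b\in\mathrm{top}_t(f')\setminus\mathrm{top}_t(f),\qquad b'\in\mathrm{top}_t(f)\setminus\mathrm{top}_t(f'),
$$
one of which is $x$. Both lie in $U_t$. They satisfy $f(b')\ge f(b)$ and $f'(b')\le v\le f'(b)$. The difference $f'(b)-f'(b')$ is at most $\omega_t(b,b')\le w_t$. It is also at most $\frac12$ by Lemma 2(a). This proves (4).

Consequently $|\Delta_{f'}|\le1$ on $U_t^2$ for every $f'\in\mathcal V_t$, and $w_t\le2$. Now take $f'=f^\star$. The widest pair has $\mu\ge\dot\sigma(1)\ge\frac18$. For a regular round there are two cases.

*Case $A_t=\emptyset$.* The two played arms and the two best arms all lie in $U_t$, so (4) gives $\rho_t\le2w_t$. The played pair has width $w_t$ and $|\Delta_{f^\star}(z_t)|\le1$.

*Case $A_t=\{a\}$.* Here $\mathrm{top}_t(f^\star)=\{a,b\}$ with $b\in U_t$. The played pair $(a,x)$ has $\rho_t=\frac12(f^\star(b)-f^\star(x))\le w_t$. The triangle inequality for $\omega_t$ gives $\omega_t(a,x)\ge w_t/2$. Since $f^\star(a)-v\in\{0,g_t\}$, we have $|\Delta_{f^\star}(z_t)|\le g_t+\frac12$.

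In both cases $\mu(z_t)\ge\dot\sigma(g_t+1)\ge1/(e\kappa_t)$. ∎

### B.3 Proof of Theorem 1

Fix $J\subseteq[T]$, and note that $\bar n\le CS^2d$. If $\bar n>T/\beta$, the trivial bound $2ST$ is at most $CS^2\sqrt{DT}$. So assume $\bar n\le T/\beta$.

**Step 1: audits.** Call round $t$ *bad* if $f^\star\notin\mathcal G_t$, and *good* otherwise. This is determined before the round is played. Let $M$ be the number of bad rounds.

In a bad round, Lemma 2(b) shows that the conditional mean of $(\bar p_t(z_t)-p_\star(z_t))^2$ is at least $\frac{c^2}2\sqrt{\beta/(\bar nT)}$. By (2),
$$
\mathbb EM\le c^{-2}\sqrt{\bar n\beta T}\le CS\sqrt{DT}. \tag{5}
$$
A good round is audited with probability at most $\sqrt{\bar n\beta/T}$. Bad rounds and audits therefore contribute expected regret at most $CS^2\sqrt{DT}$.

For Steps 2 to 4, work on $\mathcal E$. Every good round then has $f^\star\in\mathcal V_t$. Note also that for any pair $z$, some $f\in\mathcal V_t\subseteq\mathcal F_t$ satisfies $|\xi_f(z)|\ge\omega_t(z)/2$.

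**Step 2: regular rounds.** Let $I$ be the set of good regular rounds. We claim that
$$
\sum_{t\in I}\mu(z_t)w_t^2\le CD\log^2T .
$$
Rounds with $\mu(z_t)\le1/T$ or $w_t\le1/T$ contribute at most $4$ in total. Split the others into $O(\log^2T)$ groups, on each of which $\mu(z_t)\in[\mu_0,2\mu_0]$ and $w_t\in[w_0,2w_0]$ for some $\mu_0,w_0\ge1/T$.

By (1) and Lemma 3, Lemma 4 applies to each group with $\epsilon=w_0/4$ and $\Lambda=41\beta/\mu_0$. A group therefore has at most $CD/(\mu_0w_0^2)$ rounds and contributes at most $CD$. This proves the claim. Cauchy–Schwarz and $1/\mu(z_t)\le e\kappa_t$ now give
$$
\sum_{t\in I\setminus J}w_t\le C\log T\,\sqrt{D\textstyle\sum_{t\notin J}\kappa_t}. \tag{6}
$$

**Step 3: playoffs.** Apply Lemma 4 to the good playoffs of level $\ell$, with $\mu_0=\frac18$, $\epsilon=2^{-\ell-1}$ and $\Lambda=328\beta$. There are at most $CD4^\ell$ of them. So $n_\ell\le M+CD4^\ell$ at all times.

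Let $B_t$ be the account at the start of round $t$. In a regular round with $w_t>1/T$, a playoff was declined. Hence
$$
B_t\le Sn_\ell\le SM+CSD/w_t^2. \tag{7}
$$

**Step 4: the account.** Put $Y=(SD)^{1/3}|J|^{2/3}$. Every regular round falls into at least one of the following cases.

- Rounds with $B_t\le SM+Y$ add at most $SM+Y+2$ in total, because the account increases by steps of at most $2$.
- Rounds in $J$ with $B_t>SM+Y$ have $w_t\le1/T+C\sqrt{SD/Y}$ by (7). They add at most $1+CY$.
- Bad rounds add at most $2M$.
- Good rounds outside $J$ are bounded by (6).

Therefore
$$
B_{T+1}\le C\Bigl(1+SM+Y+\log T\,\sqrt{D\textstyle\sum_{t\notin J}\kappa_t}\Bigr). \tag{8}
$$

**Step 5: total regret.** On $\mathcal E$, good rounds played in step 2 of the algorithm have zero regret. Good regular rounds contribute at most $2B_{T+1}$. There are $O(\log T)$ playoff levels, each with at most $B_{T+1}/S+1$ playoffs. So playoffs contribute at most $C(B_{T+1}+S)\log T$.

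The complement of $\mathcal E$ contributes at most $2S$ in expectation. Adding Step 1 and using (5) and (8) proves the bound for this $J$. The algorithm does not depend on $J$, so we may take the minimum. ∎

## C Lower Bounds

We add a leader to the product construction of Lattimore and Szepesvári (2020, Section 24.3), and rescale the other arms in each round.

Let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis of $\mathbb R^k$, and put $\mathbf e_0=0$. For $v\in[k]^m$, let
$$
\theta_v=\bigl(S-1,\ m^{-1/2}\mathbf e_{v_1},\dots,m^{-1/2}\mathbf e_{v_m}\bigr).
$$
Given $\epsilon_t\in(0,1]$, the set $\mathcal X_t$ consists of a *leader* and $k^m$ *challengers*:
$$
a_t=\Bigl(\frac{g_t+\epsilon_t}{S-1},0,\dots,0\Bigr),\qquad
x_{t,u}=\frac{\epsilon_t}{\sqrt m}\,(0,\mathbf e_{u_1},\dots,\mathbf e_{u_m}),\quad u\in[k]^m .
$$
All norm constraints hold. The leader's reward is $g_t+\epsilon_t$, and challenger $u$ has reward $\frac{\epsilon_t}m|\{j:u_j=v_j\}|$. The margin is therefore $g_t$ for every $v$.

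Let $O_t$ indicate that the leader is omitted, and let $u_t$ index the first challenger displayed. Then
$$
\rho_t\ge\frac{g_tO_t}2+\frac{\epsilon_t}{2m}\sum_{j=1}^m\mathbf 1\{u_{t,j}\ne v_j\}, \tag{9}
$$
with equality when $O_t=0$. Put $H=\sum_t\epsilon_t$.

**Lemma 5.** *If a policy satisfies*
$$
\sum_t\Bigl(\frac{\epsilon_t^2}{2\kappa_t}+\frac{\epsilon_t^2O_t}4\Bigr)\le\frac{D_0}8
$$
*on every history, then its regret averaged over $v$ is at least $H/8$.*

*Proof.* Fix $j$ and all other coordinates of $v$. For $i\in\{0,\dots,k\}$, let $P_i$ be the law of the interaction when $v_j=i$.

Passing from $P_0$ to $P_i$ changes the played reward difference by at most $\epsilon_t/m$. It does so only if $i$ is the $j$-th index of a displayed challenger. When the leader is shown, there is one such $i$, and both reward differences are at least $g_t$ in absolute value. Otherwise there are at most two such $i$. By (3) and the chain rule,
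$$
\frac1k\sum_{i=1}^k\mathrm{KL}(P_0\|P_i)\le\frac1{km^2}\,\mathbb E_0\sum_t\Bigl(\frac{\epsilon_t^2}{2\kappa_t}+\frac{\epsilon_t^2O_t}4\Bigr)\le\frac18 .
$$
The variables $W_i=H^{-1}\sum_t\epsilon_t\mathbf 1\{u_{t,j}=i\}$ lie in $[0,1]$ and sum to one. Pinsker's and Jensen's inequalities give
$$
\frac1k\sum_{i=1}^k\mathbb E_iW_i\le\frac1k+\frac14\le\frac34 .
$$
By (9), each $j$ contributes at least $H/(8m)$ to the average regret. ∎

**Proof of Theorem 2.** Take
$$
\epsilon_t=\min\bigl\{\kappa_t/\gamma,\ \sqrt{(1+g_t)/\gamma}\bigr\},
$$
where $\gamma$ solves $H=\gamma D_0/20$. The sum $H$ is continuous and decreasing in $\gamma$. At $\gamma=S$ it is at least $T/S\ge SD_0$. So a solution exists with $\gamma\ge S$, which ensures $\epsilon_t\le1$.

Given any policy, modify it as follows. The first time its next action would make $\sum_tg_tO_t$ exceed $H$, switch permanently to showing the leader with an arbitrary challenger. On that event, the original policy has regret at least $H/2$ by (9). The modified policy incurs at most $H/2$ after the switch. So the modification at most doubles the regret, and it ensures $\sum_tg_tO_t\le H$ on every history.

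We always have $\epsilon_t^2/\kappa_t\le\epsilon_t/\gamma$. If $g_t\le1$, then $\kappa_t\le6$ and $\epsilon_t^2\le6\epsilon_t/\gamma$. If $g_t>1$, then $\epsilon_t^2\le2g_t/\gamma$. The sum in Lemma 5 is therefore at most
$$
\frac1\gamma\Bigl(\frac H2+\frac{3H}2+\frac H2\Bigr)=\frac{D_0}8 .
$$
It follows that the original policy has worst-case regret at least $H/16$.

Finally, let $J=\{t:\epsilon_t<\kappa_t/\gamma\}$. Then
$$
H\ge\gamma^{-1}\sum_{t\notin J}\kappa_t,\qquad H\ge\gamma^{-1/2}\sum_{t\in J}\sqrt{1+g_t}.
$$
Substituting $\gamma=20H/D_0$ shows that the expression minimized in Theorem 2 is at most $(20^{1/2}+20^{1/3})H\le7.5H$ for this $J$. This gives the constant $1/120$. Equal margins give equal $\epsilon_t$, and hence a fixed arm set. ∎

**Proof of Proposition 1.** Use the same construction with $\epsilon_t=\epsilon=\min\{1,\sqrt{\kappa_\star D_0/(4T)}\}$. GINOP maximizes $\hat f(x)+\hat f(x')+\omega(x,x')$, where $\hat f\in\mathcal F$ and $\omega$ is the width of a subset of $\mathcal F$.

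Two challengers $x,x'$ score at most $\hat f(x)+3\epsilon$. Pairing $x$ with the leader scores at least $\hat f(x)+g+\epsilon$, which is larger because $g>2$. Thus $O_t=0$ in every round. Lemma 5 applies and gives regret at least $T\epsilon/8$. ∎

## D Instantiation to Familiar Settings

**Infinite classes.** Run BAPO on a finite $T^{-2}$-net of $\mathcal F$ in the supremum norm. Let $f_0$ be a net point within $T^{-2}$ of $f^\star$. The interaction laws under $f_0$ and $f^\star$ are within $1/(2T)$ in total variation. Instantaneous regrets and margins differ by at most $2T^{-2}$. So expected regrets differ by $O(S)$, and each $\kappa_t$ changes by at most a constant factor. Theorem 1 therefore holds with $N$ the size of the net and $d$ evaluated at $f_0$.

**Proof of Corollary 1.** The linear class has a net with $\log N=O(r\log(ST))$. Its difference class is linear in $x-x'$. Linear functions on $\mathbb R^r$, with parameter norm at most $S$ and feature norm at most $2$, have eluder dimension $O(r\log(2+S/\varepsilon))$ at scales at least $\varepsilon$ (Russo and Van Roy, 2013, Proposition 6). Hence $D=\widetilde O(r^2)$.

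For the upper bound, take $J=\emptyset$ or $J=[T]$ in Theorem 1, and note that $r\sqrt T\le(rT)^{2/3}$.

For the lower bound, use Theorem 2 with $k=2$ and $m=\lfloor(r-1)/2\rfloor$. Either $J$ or its complement contains half of the rounds. The regret is therefore
$$
\Omega\bigl(\min\{r\sqrt{\kappa_\star T},\ (1+g)^{1/3}(rT)^{2/3}\}\bigr).
$$
If $g=S-2$ and $T\ge S^{10}r^2$, then $1+g\ge S/2$ and $S^2\le C\sqrt{\kappa_\star}$. Also $S^2r\sqrt T\le S^{1/3}(rT)^{2/3}$. The last term of Theorem 1 is absorbed, and the powers of $S$ match. ∎

**Proof of Corollary 2.** Let $K=(T/D)^{1/(3+\lambda)}$ and $J=\{t:g_t\ge\log K\}$. Then $\mathbb E|J|\le TK^{-\lambda}=DK^3$, and
$$
\mathbb E\sum_{t\notin J}\kappa_t\le4T\Bigl(1+\int_0^{\log K}e^{(1-\lambda)s}\,ds\Bigr)\le4DK^4(1+\log K).
$$
Also $\sqrt{DT}\le DK^2$. Apply Theorem 1 conditionally on the sets and use Jensen's inequality. This gives $R_T\le\mathrm{poly}(S,\log T)\,DK^2$, as claimed.

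For the lower bound, define $K$ with $D_0$ in place of $D$. Give margin $\log K$ to $n=\lfloor D_0K^3\rfloor$ rounds and margin zero to the rest. The tail condition holds because $n\le TK^{-\lambda}$. Any $J$ contains at least half of these $n$ rounds or misses at least half. Theorem 2 therefore gives regret
$$
\Omega\bigl(\min\{\sqrt{D_0Kn},\ D_0^{1/3}n^{2/3}\}\bigr)=\Omega(D_0K^2).\qquad∎
$$
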